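# THREE SIGNS DETERMINE THE MINIMAX PARAMETERS OF LINEARIZED ACCELERATED GRIFFIN–LIM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a regular feasible solution, the linearized accelerated Griffin–Lim algorithm (AGLA) splits into scalar two-step recurrences. Anonymous (2026) minimized their worst-case spectral radius in closed form, for a transverse spectral interval $0\le\lambda_-<\lambda_+<1$ and parameters $\alpha,\beta\ge0$, $\gamma>0$. We give a shorter, self-contained proof of the whole theorem. If a design is at least as fast as the proposed optimizer, the difference of their characteristic polynomials at $\lambda_-$ is an affine function whose signs weakly alternate at three points. It therefore vanishes, and this forces the designs to coincide. The argument needs no Schur–Jury criterion and no case distinction on $\gamma$. It also shows that the optimizer is unique. Like the original theorem, these results concern the linearized iteration.

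## 1 INTRODUCTION

The Griffin–Lim algorithm (GLA) recovers a signal from transform magnitudes by alternating projections (Griffin and Lim, 1984). FGLA adds an inertial step (Perraudin et al., 2013), and AGLA adds relaxation and a second inertial step (Nenov et al., 2024). The main theorem of Anonymous (2026, Theorem 4.1), which we call the source, determines the best linearized factor of AGLA with nonnegative inertia and positive relaxation. Its proof characterizes stability in a disk of arbitrary radius, eliminates the parameters, and solves for the smallest feasible radius. We ask: *can a competitor be compared with the optimizer directly?*

It can, because a monic quadratic is determined by its values at $0$ and $1$. For AGLA, the value at $1$ involves only the relaxation, and the value at $0$ is the product of the roots. Matching the optimal factor at the upper spectral edge forces the first value to be large and the second to be small. Both constraints pass to the lower edge, where they leave exactly one possible polynomial.

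**Contributions.** For $0\le\lambda_-<\lambda_+<1$ and $\alpha,\beta\ge0$, $\gamma>0$, we reprove every assertion of the source theorem: the minimax value, the parameters, the endpoint factorizations, and the linearized factor modulo global phase at a regular solution. One sign comparison gives the lower bound and uniqueness together, using only the two extreme modes. Strict improvement over FGLA follows from the equation that defines the optimal factor.

**Related work.** The closest work is the source, which contains the only earlier proof known to us. The theorem, its formulas, and the modal reduction are due to its authors. Our three inequalities also have counterparts there, in (C.6), (C.14), and (C.15). Our contribution is to read them directly from the roots, at the optimal radius only, as the signs of one affine function.

The tools have earlier origins. Comparing a competitor with an extremal polynomial through alternating signs is Chebyshev's classical method. Bounding the root radius of an iteration through the value of its characteristic polynomial at $1$ appears in Arjevani (2014, Section 4.1). That the extreme modes control a two-step method is known through the Jury criterion (Mohammadi et al., 2025, Lemma 3; see also Van Scoy and Lessard, 2021). We verify the case we need directly.

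Other parameter families have their own optimal tunings. These include the heavy-ball method (Polyak, 1964), relaxation and inertia for affine maps with real spectrum (Iutzeler and Hendrickx, 2016), and generalized or Chebyshev-accelerated alternating projections (Fält and Giselsson, 2017; Zheng and Chen, 2026). The linearization of alternating projections on manifolds is standard (Lewis and Malick, 2008). No result from these papers is assumed below.

## 2 SETTING AND REGULARITY

Equip $\mathbb C^M$ with the real inner product $\Re\langle\cdot,\cdot\rangle$. Let $\mathcal U$ be a complex subspace, the range of the transform, and put

$$\mathcal M_s=\{c\in\mathbb C^M:|c_j|=s_j\ \text{for all }j\},\qquad G=P_{\mathcal U}P_{\mathcal M_s},$$

where $P$ denotes nearest-point projection. Fix $c^\star\in\mathcal U\cap\mathcal M_s$.

**Assumption 2.1** (Regularity). Every $s_j$ is positive, and the tangent space $V$ of $\mathcal M_s$ at $c^\star$ satisfies $\mathcal U\cap V=\mathbb R\,ic^\star$.

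The source also assumes that the solution is isolated modulo phase. The linearized problem does not require this.

AGLA is the iteration on $\mathcal U$ given by

$$t_n=(1-\gamma)d_{n-1}+\gamma G(c_{n-1}),\qquad c_n=t_n+\alpha(t_n-t_{n-1}),\qquad d_n=t_n+\beta(t_n-t_{n-1}). \tag{2.1}$$

We call $(\alpha,\beta,\gamma)$ *admissible* if $\alpha,\beta\ge0$ and $\gamma>0$. FGLA is the case $\gamma=1$, and GLA is the case $\gamma=1$, $\alpha=0$.

## 3 TWO VALUES DETERMINE EACH MODE

For $\lambda\in[0,1]$, define

$$A_\lambda=(1-\gamma)(1+\beta)+\gamma(1+\alpha)\lambda,\qquad C_\lambda=(1-\gamma)\beta+\gamma\alpha\lambda,$$

and

$$M_\lambda=\begin{pmatrix}A_\lambda&-C_\lambda\\1&0\end{pmatrix},\qquad p_\lambda(r)=\det(rI-M_\lambda)=r^2-A_\lambda r+C_\lambda .$$

**Proposition 3.1** (Modal reduction; Anonymous, 2026). *Under Assumption 2.1, $J=DG(c^\star)|_{\mathcal U}$ is self-adjoint and has the simple eigenvalue $1$, with eigenvector $ic^\star$. Its other eigenvalues, called transverse, lie in $[0,1)$.*

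*Linearize the map $(t_{n-1},t_{n-2})\mapsto(t_n,t_{n-1})$ at $(c^\star,c^\star)$, and pass to the quotient by the phase direction $\mathbb R(ic^\star,ic^\star)$. The eigenvalues of the resulting operator $\overline{\mathbb A}$ are $C_1$ and the roots of $p_\lambda$ for the transverse eigenvalues $\lambda$.*

Appendix A gives the proof. The minimax argument uses that $p_\lambda$ is affine in $\lambda$ and that

$$p_\lambda(0)=(1-\gamma)\beta+\gamma\alpha\lambda,\qquad p_\lambda(1)=\gamma(1-\lambda). \tag{3.1}$$

Two monic quadratics differ by an affine function, so these two values determine $p_\lambda$.

## 4 FROM THREE SIGNS TO THE EXACT MINIMAX DESIGN

With $\rho$ denoting spectral radius, the quantity to minimize is

$$R(\alpha,\beta,\gamma)=\sup_{\lambda\in[\lambda_-,\lambda_+]}\rho(M_\lambda).$$

**Theorem 4.1** (Exact minimax design and uniqueness). *Let $0\le\lambda_-<\lambda_+<1$. Set*

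$$D=\lambda_+-\lambda_-,\qquad B=3\lambda_++\lambda_--\lambda_+^2-3\lambda_+\lambda_-,\qquad q^\star=\frac{B-\sqrt{B^2-4\lambda_+D^2}}{2D}, \tag{4.1}$$

$$\alpha^\star=\frac{q^{\star2}(1-\lambda_+)}{\lambda_+(1-q^\star)^2},\qquad\beta^\star=0,\qquad\gamma^\star=\frac{(1-q^\star)^2}{1-\lambda_+}. \tag{4.2}$$

*(i) The minimum of $R$ over admissible triples is $q^\star\in(0,1)$, and (4.2) attains it.*

*(ii) For the triple (4.2),*

$$p_{\lambda_+}(r)=(r-q^\star)^2,\qquad p_{\lambda_-}(r)=(r+q^\star)\Big(r+\frac{\lambda_-}{\lambda_+}q^\star\Big).$$

*(iii) For this triple, $0<C_1=q^{\star2}/\lambda_+<q^\star$. If Assumption 2.1 holds and $\lambda_\pm$ are the extreme transverse eigenvalues, then*

$$\lim_{n\to\infty}\|\overline{\mathbb A}^{\,n}\|^{1/n}=\rho(\overline{\mathbb A})=q^\star .$$

*(iv) Every other admissible triple has $\max\{\rho(M_{\lambda_-}),\rho(M_{\lambda_+})\}>q^\star$.*

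Parts (i)–(iii) are the source theorem, and part (iv) is our route to its lower bound. Suppose a competitor has radius at most $q^\star$ at both edges, and let $h$ be its lower-edge polynomial minus the one in (ii). Three signs are then forced.

| Sign | Reason |
|---|---|
| $h(1)\ge0$ | The upper-edge roots are at distance at least $1-q^\star$ from $1$, so $\gamma\ge\gamma^\star>1$. |
| $h(0)\le0$ | Their product is at most $q^{\star2}$, and $(1-\gamma)\beta\le0$. |
| $h(-q^\star)\ge0$ | No real lower-edge root lies to the left of $-q^\star$. |

An affine function with these signs is zero. Appendix B gives the full proof.

**Corollary 4.2** (FGLA and the strict hierarchy; Anonymous, 2026). *Let $0\le\lambda_-<\lambda_+<1$. Among admissible triples with $\gamma=1$, the minimum of $R$ is $q_{\mathrm F}=1-\sqrt{1-\lambda_+}$, attained at $\alpha=q_{\mathrm F}^2/\lambda_+$. GLA has $R=\lambda_+$, and*

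$$q^\star<q_{\mathrm F}<\lambda_+ .$$

**Why the proof is shorter.** Both proofs begin with the modal reduction. After it, the source uses eight auxiliary statements: Lemmas B.3, B.6, and C.1–C.4, and Propositions C.5 and C.6. Four parts of that work disappear here.

- Inequalities come directly from the roots, so the Jury criterion, with its Cayley transform and closed-disk limit, is not needed.
- Every competitor that matches $q^\star$ has $\gamma\ge\gamma^\star>1$, so there is no separate regime $\gamma\le1$.
- The radius is fixed in advance, so there is no elimination leading to a cubic inequality in an unknown radius.
- The signs of a quadratic at $0$ and $1$ locate $q^\star$, so there is no substitution of $q_{\mathrm F}$ and no sign analysis of $B$.

## 5 DISCUSSION AND CONCLUSION

The closed form (4.1) expresses one condition: the two endpoint polynomials must call for the same relaxation $\gamma=p_\lambda(1)/(1-\lambda)$. Given this condition, convex combination proves attainment, and three signs prove optimality and uniqueness.

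By part (iv), the optimizer is unchanged if the interval is replaced by any subset containing both endpoints. Knowing the interior eigenvalues therefore cannot improve the linearized factor of a fixed admissible triple. The theorem says nothing about global convergence or about parameters that vary with the iteration.

## REPRODUCIBILITY STATEMENT

Appendices A and B contain all proofs, and no step relies on computation. For a check by hand, take $[\lambda_-,\lambda_+]=[13/28,\,13/14]$. Then $q^\star=1/2$ and $(\alpha^\star,\beta^\star,\gamma^\star)=(1/13,\,0,\,7/2)$. The endpoint polynomials are $(r-\frac12)^2$ and $(r+\frac12)(r+\frac14)$.

## A LINEARIZATION AND MODAL BLOCKS

This appendix follows the source's reduction and is included for completeness.

*Proof of Proposition 3.1.* Near $c^\star$, the map $P_{\mathcal M_s}$ acts coordinatewise by $z\mapsto s_jz/|z|$. At $|z|=s_j$, its derivative annihilates the radial direction and fixes the tangential one. Hence $J=P_{\mathcal U}P_V|_{\mathcal U}$, and

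$$\Re\langle x,Jy\rangle=\Re\langle P_Vx,P_Vy\rangle\qquad(x,y\in\mathcal U).$$

Thus $J$ is self-adjoint with spectrum in $[0,1]$. Moreover, $Jx=x$ holds exactly when $\|P_Vx\|=\|x\|$, that is, when $x\in\mathcal U\cap V=\mathbb R\,ic^\star$.

By (2.1), the state map is

$$(t,t')\mapsto\Big((1-\gamma)\big[(1+\beta)t-\beta t'\big]+\gamma G\big((1+\alpha)t-\alpha t'\big),\ t\Big).$$

If $w$ is an eigenvector of $J$ with eigenvalue $\lambda$, the derivative at $(c^\star,c^\star)$ acts as $M_\lambda$ on the plane with basis $(w,0),(0,w)$. An eigenbasis of $J$ splits $\mathcal U\times\mathcal U$ into such planes. The phase block $M_1$ fixes $(1,1)^\top$ and has determinant $C_1$, so it acts on the quotient by that vector as multiplication by $C_1$. The other blocks are unchanged. ∎

## B PROOF OF THE MINIMAX THEOREM

This appendix proves Theorem 4.1 and Corollary 4.2. Write $m=\lambda_-$, $L=\lambda_+$, and $k=m/L\in[0,1)$. Let $p^\star_\lambda$ be the polynomial $p_\lambda$ for the triple (4.2).

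### B.1 Balancing the two edges

Expanding gives

$$L(1-m)(1-x)^2-(1-L)(1+x)(L+mx)=Dx^2-Bx+LD .$$

The right side is positive at $x=0$, and the left side is negative at $x=1$. Since $D>0$, this quadratic has two real roots, and the smaller one, $q:=q^\star$, lies in $(0,1)$. In particular, (4.2) is admissible. Setting $x=q$ and dividing by $L(1-m)(1-L)$ gives

$$\gamma^\star=\frac{(1-q)^2}{1-L}=\frac{(1+q)(1+kq)}{1-m}>1. \tag{B.1}$$

By (3.1), $p^\star_\lambda(0)=q^2\lambda/L$ and $p^\star_\lambda(1)=\gamma^\star(1-\lambda)$. Therefore

$$p^\star_L(r)=(r-q)^2,\qquad p^\star_m(r)=(r+q)(r+kq), \tag{B.2}$$

because in each equation the two sides are monic quadratics that agree at $0$ and $1$. This proves (ii).

### B.2 Three signs exclude every competitor

Take an admissible triple for which all roots of $p_L$ and $p_m$ lie in $|r|\le q$. We show that it is (4.2).

Let $r_1,r_2$ be the roots of $p_L$. The unique point of the disk $|r|\le q$ nearest to $1$ is $q$. Hence

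$$\gamma(1-L)=|p_L(1)|=|1-r_1|\,|1-r_2|\ge(1-q)^2, \tag{B.3}$$

with equality only if $r_1=r_2=q$. So $\gamma\ge\gamma^\star>1$. Since $p_L(0)=r_1r_2\le q^2$ and $\beta\ge0$, (3.1) gives

$$p_m(0)=k\,p_L(0)-(1-k)(\gamma-1)\beta\le kq^2, \tag{B.4}$$

with equality only if $\beta=0$. Finally, $p_m(-q)\ge0$, since otherwise $p_m$ would have a real root below $-q$.

The affine function $h=p_m-p^\star_m$ therefore satisfies

$$h(-q)\ge0,\qquad h(0)\le0,\qquad h(1)=(\gamma-\gamma^\star)(1-m)\ge0 .$$

Because $h$ is affine,

$$(1+q)\,h(0)=h(-q)+q\,h(1),$$

so all three values vanish. From $h(1)=0$ we get $\gamma=\gamma^\star$, and from $h(0)=0$ we get $\beta=0$. Equality now holds in (B.3), so $\gamma^\star\alpha L=p_L(0)=q^2$, which means $\alpha=\alpha^\star$. This proves (iv).

### B.3 Attainment between the edges

For $\lambda\in[m,L]$, the polynomial $p^\star_\lambda$ is a convex combination of the two polynomials in (B.2). Both are positive at every real $r$ with $|r|>q$, so the real roots of $p^\star_\lambda$ lie in $[-q,q]$. Nonreal roots form a conjugate pair, with squared modulus $p^\star_\lambda(0)\le q^2$. Since $q$ is a root of $p^\star_L$, we obtain $R(\alpha^\star,\beta^\star,\gamma^\star)=q$. Together with (iv), this proves (i).

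### B.4 The phase root

By (B.1), $1-L<(1-q)^2<1-q$, so $q<L$. Hence $0<C_1=q^2/L<q$ for the triple (4.2).

Suppose Assumption 2.1 holds and $m,L$ are the extreme transverse eigenvalues. By Proposition 3.1 and Section B.3, every eigenvalue of $\overline{\mathbb A}$ has modulus at most $q$, and $q$ is one of them. Thus $\rho(\overline{\mathbb A})=q$. Gelfand's formula, $\lim_n\|X^n\|^{1/n}=\rho(X)$ for any square matrix $X$, gives (iii). This completes the proof of Theorem 4.1. ∎

### B.5 The FGLA subfamily

*Proof of Corollary 4.2.* Let $\gamma=1$. If $R<1$, then (B.3) with $R$ in place of $q$ gives $1-L\ge(1-R)^2$, so $R\ge q_{\mathrm F}$. This bound is trivial if $R\ge1$.

For $\alpha=q_{\mathrm F}^2/L$, comparing values at $0$ and $1$ gives $p_L(r)=(r-q_{\mathrm F})^2$ and $p_0(r)=r^2$. The argument of Section B.3, applied to these two polynomials on $[0,L]$, shows that $R=q_{\mathrm F}$. For $\alpha=0$, we have $p_\lambda(r)=r(r-\lambda)$, so $R=L$.

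Finally, the inequality $\gamma^\star>1$ in (B.1) is equivalent to $q<q_{\mathrm F}$, and $\sqrt{1-L}>1-L$ gives $q_{\mathrm F}<L$. ∎
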